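# The Price of Forgetting the Timer: Tight Memory–Delay Bounds for Optimal Until Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal robustness score of an Until (reach-avoid) specification can be attained in minimum time by a policy with a timer, or more slowly by a Markovian policy. We determine the worst-case tradeoff between these extremes. A policy has *stretch* $s$ if, from every initial state, it attains the optimal score within $s$ times the minimum time. Over deterministic systems with $n$ states, the number of memory states that is necessary and sufficient is $\Theta(\varepsilon^{-1}\log^2(2+\varepsilon n))$ for stretch $1+\varepsilon$ with $1/n\le\varepsilon\le1$, and $\Theta(\log^2 n/\log^2 s)$ for stretch $2\le s\le n$. In particular, a constant number $m$ of memory states gives worst-case stretch $n^{\Theta(1/\sqrt m)}$. The lower bounds also hold for randomized policies. The upper bounds extend to infinite state spaces with finite-valued predicates and bounded minimum times.

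## I. Introduction and Related Work

An optimal value function for a reach-avoid task does not by itself give an optimal policy, because a greedy policy can postpone the task forever. So, Sharpless, Herbert and Fan [1], building on the value decompositions of [2], [3], give two remedies for the Until operator and use them as the basis for more complex temporal logic policies.

The first remedy carries a timer, or the running minimum of the constraint, and attains the optimal score as early as possible. The second is Markovian up to the switch to the next subtask. It attains the same score but may take longer [1, Rmk. 4 and Fig. 2]. A timer can multiply the size of an $n$-state system by $n$, while the Markovian policy can be slower by a factor of order $n$. We ask how far the two costs can be reduced together.

A natural guess is that a rounded timer, with one value for each of the $\log_s n$ time scales, gives stretch $s$. We show that no policy of that size works in general. Each rounding lets the policy postpone completion a little, and these postponements accumulate. For $s\ge2$ the correct answer is the square of the guess.

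In graph terms, a fastest optimal trajectory is a shortest-widest path [4]. Memoryless forwarding is known to fail for such paths [5], and keeping all Pareto-optimal labels restores exact optimality [6]. The lower bounds of [7] concern routing tables for all destinations, whereas our problem has a single target predicate. Tradeoffs between memory and delay have also been studied for parity games with costs [8].

The closest quantitative results we know are the offline incremental shortest-path structures of McCauley et al. [9] and of Górkiewicz and Karczmarz [10]. They answer $(1+\varepsilon)$-approximate distance queries at every bottleneck threshold, and the recursion of [9] treats each vertex in $O(\varepsilon^{-1}\log^3 n)$ subproblems. These are upper bounds for data structures. We construct a policy with $O(\varepsilon^{-1}\log^2 n)$ entries per state, and our main result is a lower bound that matches the construction at every stretch.

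**Our contributions are:**

1. For predicates with $K$ values and minimum times at most $T$, a policy with stretch $1+\varepsilon$, $0<\varepsilon\le1$, and $O(\varepsilon^{-1}\log(2+\varepsilon K)\log(2+\varepsilon T))$ memory states, with a counterpart for large stretch (Thm. 1).
2. An explicit family of systems (Thm. 2) showing that these policies have optimal worst-case size as a function of $n$ and $s$, up to constant factors (Thm. 3). Randomization does not help (Cor. 1).
3. A proof that the dependence on $K$ cannot be removed. If $K$ is unrestricted, about $T/2$ memory states are needed to bound the delay by any function of $T$ (Thm. 4).

## II. Preliminaries

### A. Problem Setting and Notation

We work in the setting of [1]. The dynamics are $x_{t+1}=f(x_t,a_t)$, with $x_t\in\mathcal X$ and $a_t\in\mathcal A$. The specification is $q\,\mathsf U\,r$ for predicates $q,r:\mathcal X\to\mathbb R$. Logarithms are base 2 unless indicated.

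**Assumption 1.** The predicates $q$ and $r$ together take finitely many values $\theta_1>\dots>\theta_K$.

The robustness score of a trajectory is
$$\rho(x_{0:\infty})=\max_{t\ge0}\ \min\Big\{r(x_t),\ \min_{0\le k<t}q(x_k)\Big\}.\tag{1}$$
Its *witness time* $\sigma(x_{0:\infty})$ is the least maximizing $t$. The value $V(x)$ is the largest score of a trajectory from $x$. The *optimal witness time* $\sigma^*(x)$ is the least witness time among trajectories from $x$ with score $V(x)$.

### B. Memory and Stretch

**Definition 1.** A policy with $m$ memory states consists of a set $Z$ of size $m$ and maps $\iota,\alpha,\mu$, run as
$$z_0=\iota(x_0),\qquad a_t=\alpha(x_t,z_t),\qquad z_{t+1}=\mu(x_t,z_t,x_{t+1}).$$
It is *optimal* if its trajectory from every $x_0$ has score $V(x_0)$. It has *stretch* $s$ if, in addition, that trajectory has witness time at most $s\,\sigma^*(x_0)$.

The maps may depend arbitrarily on the system, so they can use any value function or Q-function for free. The number $m$ is the factor by which the augmentation enlarges the state space.

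**Definition 2.** $M(n,s)$ is the least $m$ such that every system with at most $n$ states, with any predicates $q,r$, has a policy with $m$ memory states and stretch $s$.

**Counterexample 1.** Let $x$ have the single successor $y$. From $y$, one step leads to a sink with $r=1$, and a separate path of $L$ steps leads to a sink with $r=2$. Put $r=0$ elsewhere, $q(x)=1$, and $q=2$ elsewhere. An optimal Markovian policy must take the long path at $y$. From $x$ it then has witness time $L+1$, although $\sigma^*(x)=2$.

## III. Constructing a Fast Policy with Little Memory

For a *level* $i\in\{1,\dots,K\}$, let $d_i(x)$ be the least $t$ for which some trajectory from $x$ makes the $t$-th term of (1) at least $\theta_i$. Put $d_i(x)=\infty$ if there is no such $t$. Three properties follow from the definition.

- **(P1)** $d_1(x)\ge\dots\ge d_K(x)=0$. If $i(x)$ is the first level with $d_i(x)<\infty$, then $V(x)=\theta_{i(x)}$ and $\sigma^*(x)=d_{i(x)}(x)$.
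- **(P2)** If $d_i(x)=0$, then $r(x)\ge\theta_i$.
- **(P3)** If $0<d_i(x)<\infty$, then $q(x)\ge\theta_i$, and some action $a_i(x)$ leads to a state $x'$ with $d_i(x')\le d_i(x)-1$.

The Markovian policy of [1] corresponds to playing $a_{i(x)}(x)$. The pair $(i(x),\sigma^*(x))$ then decreases lexicographically until $\sigma^*(x)=0$, so no state repeats before that time. By (P2) and (P3), this policy has stretch $n$ on every $n$-state system.

### A. Policies from Offsets

Our policy pursues one level at a time and moves to a better level when this is cheap. Offsets specify what is cheap.

**Definition 3.** Fix a horizon $H$ and offsets $b_1,\dots,b_K\in[0,E]$. Put
$$\tilde d_i(x)=\begin{cases}d_i(x)+b_i,& d_i(x)\le H,\\ \infty,&\text{otherwise.}\end{cases}$$
Level $i$ is a *record* at $x$ if $\tilde d_i(x)$ is finite and $\tilde d_i(x)<\tilde d_j(x)$ for all $j<i$.

The *record policy* starts at level $i(x_0)$. At state $x$ and level $i$, it stops if $d_i(x)=0$, after which its actions are arbitrary. Otherwise it plays $a_i(x)$, observes $x'$, and moves to the least level that minimizes $\tilde d_j(x')$ over $j\le i$.

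**Lemma 1.** If $\sigma^*(x_0)\le H$, the record policy has score $V(x_0)$ and witness time at most $\sigma^*(x_0)+E$. If every state has at most $L$ records, then $L$ memory states suffice to run it.

*Proof.* The initial level is a record, since $\tilde d_j(x_0)=\infty$ for $j<i(x_0)$. By (P3), each step decreases the current value of $\tilde d$ by at least 1. The new level is a least minimizer and is therefore a record. Thus the policy only needs to store the rank of its level among the records at the current state.

Since $\tilde d\ge0$, the policy stops at a time $\tau\le\sigma^*(x_0)+E$. The level index never increases. By (P2) and (P3), the $\tau$-th term of (1) is at least $V(x_0)$. No term can exceed $V(x_0)$, so the witness time is at most $\tau$. ∎

### B. Offsets with Few Records

We need a single sequence of offsets that gives few records at every state. The following choice is a deterministic analogue of the exponential shifts of Miller, Peng and Xu [11].

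**Lemma 2.** For integers $N\ge2$, $h\ge0$ and reals $H,E>0$, there are offsets in $[0,E]$ for which the number of records at every state is at most
$$(h+1)\Big(1+\frac{NH}{E}\Big)+\frac K{N^h}.$$

*Proof.* Let $\nu(i)$ be the largest $\nu\le h$ such that $N^\nu$ divides $i$. Put $\delta(i)=(i/N^{\nu(i)})\bmod N$ if $\nu(i)<h$, and $\delta(i)=1$ otherwise. Then $1\le\delta(i)\le N-1$. Define
$$w=\frac{E}{N(h+1)},\qquad b_i=w\big(N(h-\nu(i))+\delta(i)\big).$$

Fix a state, omit it from the notation, and let $i<j$ be consecutive records. No $k$ with $i<k<j$ has $\nu(k)>\nu(i)$. Such a $k$ would have $b_k<b_i$ and $d_k\le d_i$, giving a record in $(i,k]$.

We claim that, unless $\nu(i)=\nu(j)=h$,
$$1+\nu(i)-\nu(j)\le (d_i-d_j)/w.\tag{2}$$
We have $d_i-d_j\ge0$ by (P1), and $d_i-d_j>b_j-b_i$ because $j$ is a record. There are three cases.

- If $\nu(j)>\nu(i)$, the left side of (2) is at most 0.
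- If $\nu(j)=\nu(i)<h$, then $[i,j]$ contains no multiple of $N^{\nu(i)+1}$. Hence $\delta(j)>\delta(i)$, and $b_j-b_i\ge w$.
- If $\nu(j)=\nu(i)-e$ with $e\ge1$, then $b_j-b_i\ge w(Ne-N+2)\ge w(e+1)$.

In the excepted case, (2) fails by at most 1. This happens at most $K/N^h$ times, since $N^h$ divides $j$.

Suppose there are $L\ge1$ records. Their values $d_i$ lie in $[0,H]$, so summing (2) over consecutive records gives $L-1-h-K/N^h\le H/w$. This is the stated bound. ∎

### C. Combining Time Scales

**Theorem 1.** Suppose Asm. 1 holds and $\sigma^*(x)\le T$ for all $x$, where $1\le T<\infty$. The state space may be infinite.

1. For $0<\varepsilon\le1$, stretch $1+\varepsilon$ is achieved with $O(\varepsilon^{-1}\log(2+\varepsilon K)\log(2+\varepsilon T))$ memory states.
2. For $s\ge2$, stretch $s$ is achieved with $O((1+\log_sK)(1+\log_sT))$ memory states.
3. Stretch 1 is achieved with at most $T+1$ memory states.

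*Proof.* With zero offsets, the records at a state have distinct integer values in $[0,H]$, so there are at most $H+1$. Taking $H=T$ gives item 3, which recovers the timer bound of [1].

For the other items, we divide the initial states into classes according to $\sigma^*$. Each class uses its own record policy on its own set of memory states.

*Item 1.* The class $\sigma^*\le1/\varepsilon$ uses zero offsets and at most $1+1/\varepsilon$ memory states. The remaining classes are $H/2<\sigma^*\le H$, for $H=2^j/\varepsilon$ and $1\le j\le\lceil\log(\varepsilon T)\rceil$. For each, take
$$E=\varepsilon H/2,\qquad N=2,\qquad h=\lceil\log(2+\varepsilon K)\rceil.$$
Lems. 1 and 2 give stretch $1+\varepsilon$ with at most $(h+1)(1+4/\varepsilon)+1/\varepsilon$ memory states per class.

*Item 2.* For $s<4$, use item 1 with $\varepsilon=1$. For $s\ge4$, let $N=\lfloor\sqrt s\rfloor\ge s^{1/4}$ and $h=\lceil\log_NK\rceil$. Use the classes $N^j\le\sigma^*<N^{j+1}$ for $0\le j\le\log_NT$, with
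$$H=N^{j+1},\qquad E=(s-1)N^j.$$
Then $NH/E\le4/3$, so each class needs at most $3(h+1)+1$ memory states. If $\sigma^*(x_0)=0$, every trajectory from $x_0$ is optimal with witness time 0. ∎

**Remark 1 (Disturbances).** The proof uses only (P1)–(P3). Suppose an adversary chooses a disturbance from a finite set after each action. Let $V$ be the best guaranteed score, and let $d_i$ be the least time within which a term of (1) of size at least $\theta_i$ can be forced. By König's lemma, $d_i(x)<\infty$ exactly when $V(x)\ge\theta_i$. Property (P3) now holds for every successor $x'$. The same memory therefore secures the score $V(x_0)$ within $s$ times the least worst-case time.

**Remark 2 (Optimality over histories).** In the deterministic case, our policies can be made optimal over histories in the sense of [1, Def. 2] with no extra memory. Reset the memory to $\iota(x')$ whenever $x'\ne f(x,\alpha(x,z))$. If the last reset or initialization is at time $j$, the suffix from $j$ has score $V(x_j)$. Given the prefix, (1) is nondecreasing in the score of that suffix, so the whole score is maximal. Stretch is still measured from initial states.

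## IV. Constructing Systems That Need Memory

The lower bound has two parts. A *corridor* forces a logarithmic number of memory states, on average over its junctions, at one time scale. We then pass corridors at logarithmically many scales through the same junctions, in such a way that their costs add.

### A. Release Times and Stamps

Our systems are finite directed graphs in which an action selects an outgoing edge. There is an absorbing goal $g$, and each state has a *release time* $\lambda(x)\ge0$, with $\lambda(g)=0$. Release times only encode the predicates, and the graph itself never changes. Set
$$q=-\lambda,\qquad r(g)=0,\qquad r(x)=-1-\max\lambda\quad(x\ne g).$$
If a trajectory reaches $g$, its score is minus the largest release time on it, and its witness time is its arrival time at $g$. Trajectories that avoid $g$ score less.

A *request of time $t$* is a state with release time $t$ from which $g$ can be reached through states released by time $t$. From such a request, an optimal policy must reach $g$ through such states.

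**Definition 4.** Fix a policy. For $(x,z)\in\mathcal X\times Z$, the largest release time on the closed-loop trajectory from $(x,z)$ is called a *stamp* of $x$.

**Lemma 3.** Under an optimal policy with $m$ memory states, every state has at most $m$ stamps. If the trajectory from a request of time $t$ visits $x$ and later visits a state with release time $t'$, then $x$ has a stamp in $[t',t]$.

*Proof.* The pair $(x,z)$ determines the rest of the trajectory, which gives the first claim. For the second, the suffix from $x$ contains release time $t'$ and, by optimality, none larger than $t$. ∎

### B. A Single Corridor

Fix $s>1$ and an integer $h\ge1$, and define
$$R=\max\Big\{1,\Big\lfloor\frac1{28(s-1)}\Big\rfloor\Big\},\qquad N=2+\lceil28(s-1)\rceil,\qquad \ell=N^h.\tag{3}$$
These parameters satisfy
$$28(s-1)R\le N-2,\qquad\text{and}\qquad R=1\ \text{ or }\ N=3.\tag{4}$$
The nested blocks below are modeled on the static-to-dynamic transformations of Bentley and Saxe [12].

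**Definition 5.** A *corridor* with integer detour cost $\Delta\ge\ell$ has the following parts.

- **Junctions and links.** The junctions are $v_0,\dots,v_{\ell-1}$. For $y\ge1$, link $y$ leads from $v_y$ to $v_{y-1}$. Link 0 leads from $v_0$ to the *tail*, a path of $hR\Delta$ states followed by $g$.
- **Gates.** There is a gate state $\gamma=(c,u,k)$ for all integers $0\le c<h$, $0\le k<R$ and $0\le u<\ell$ with $N^c\mid u$. Its release time, *window* and *block* are
$$t_\gamma=u+2N^c+k\frac{(N-2)N^c}{R},\qquad W_\gamma=\Big[t_\gamma,\ t_\gamma+\frac{(N-2)N^c}{R}\Big),\qquad B_\gamma=\{u,\dots,u+N^c-1\}.$$
- **Detours.** Link $u$ consists of one stage for each gate $(c,u,k)$, placed in series in any order. A stage is crossed either through its gate or through its own detour, a path of $\Delta+1$ states.
- **Requests.** For each $t\in\frac1R\mathbb Z\cap[0,2\ell)$, there is a state with release time $t$ whose only edge leads to $v_{\min\{\lfloor t\rfloor,\ell-1\}}$.

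Junctions, detours and the tail have release time 0. Every link has at least one stage, because $c=0$ is allowed.

**Lemma 4.** For a request of time $t$, let $L(t)$ be the length of the route that uses every gate on its way released by time $t$, and detours around the others. Then $L(t)\le7hR\Delta$.

*Proof.* An unreleased gate on the route satisfies $u\le t<t_\gamma$. By (4), $t_\gamma<u+3N^c$. For fixed $c$ and $k$, this leaves at most three values of $u$. Hence the route takes at most $3hR$ detours. The total number of gates is $R\sum_c\ell/N^c\le\frac32R\ell$, so
$$L(t)\le1+\ell+\tfrac32R\ell+3hR\Delta+hR\Delta\le7hR\Delta.\qquad∎$$

**Lemma 5.** For each $y$, the windows of the gates with $y\in B_\gamma$ are pairwise disjoint subsets of $(0,2\ell)$.

*Proof.* For fixed $c$, the index $y$ determines $u$. The corresponding $R$ windows partition $[u+2N^c,u+N^{c+1})$, which lies in $(y+N^c,y+N^{c+1})$. These last intervals are disjoint for distinct $c$, and they lie in $(0,2\ell)$. ∎

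**Lemma 6.** Consider an optimal policy on a system containing a corridor. Suppose that the trajectory from each of its requests, of time $t$, stays in the corridor and reaches $g$ within $sL(t)$ steps. Then there are at least $hR\ell/2$ distinct pairs consisting of a junction of the corridor and one of its stamps in $(0,2\ell)$.

*Proof.* A request of time $t$ *misses* a gate if $t_\gamma\le t$ and its trajectory takes that gate's detour. Each miss adds $\Delta$ steps to $L(t)$. By Lem. 4 and (4), a request has at most
$$7(s-1)hR\le h(N-2)/4$$
misses. There are $2R\ell$ requests, so there are at most $(N-2)hR\ell/2$ misses in total.

The window $W_\gamma$ contains exactly $(N-2)|B_\gamma|$ request times. Each of these requests enters at a junction of index at least $u+N^c-1$. It therefore visits every junction indexed by $B_\gamma$ before crossing the stage of $\gamma$.

Call $\gamma$ *used* if at least one of these requests passes through it. An unused gate is missed by all of them, so
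$$\sum_{\gamma\text{ unused}}|B_\gamma|\le hR\ell/2.$$
For fixed $c$ and $k$ the blocks partition $\{0,\dots,\ell-1\}$, so $\sum_\gamma|B_\gamma|=hR\ell$. The used gates thus have total block size at least $hR\ell/2$.

By Lem. 3, a used gate gives every junction in its block a stamp in its window. By Lem. 5, the stamps obtained at any one junction are distinct. ∎

### C. Overlaying Corridors

When corridors share junctions, a request could escape Lem. 6 by changing corridors. To prevent this, we draw the corridors as lines of different slopes in a grid, a device familiar from lower bounds for shortcuts and distance preservers [13], [14]. We order their release times so that a request that leaves its line can never use that slope again.

**Definition 6.** For each slope $p\in\{1,\dots,h\}$ and intercept $\beta\in\{1,\dots,h\ell\}$, take a corridor with
$$v_y=(y,\beta+py),\qquad \Delta_p=\ell\lceil8s\rceil^{h-p}.$$
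Junctions with equal coordinates are identified, and $g$ is shared. All other states are private to their corridor. Number the corridors $j=0,1,\dots$ in lexicographic order of $(p,\beta)$, and add $2\ell j$ to the release time of every private state of corridor $j$.

Apart from the loop at $g$, this graph is acyclic.

**Lemma 7.** Under a policy with stretch $s$, the trajectory from every request stays in its own corridor.

*Proof.* Take a request of corridor $(p,\beta)$. By optimality, its trajectory uses no link of a later corridor. In particular, it uses only slopes $p'\le p$.

For a junction $(y,e)$, put $\Phi(y,e)=e-py$. The only corridor of slope $p$ that can contain this junction has intercept $\Phi(y,e)$. A link of slope $p'$ between junctions moves $(y,e)$ to $(y-1,e-p')$, which increases $\Phi$ by $p-p'\ge0$.

Suppose the trajectory leaves its corridor. The first link it takes elsewhere has slope less than $p$. Either this link leads to a tail, or $\Phi>\beta$ at all subsequent junctions. In the second case, every link of slope $p$ at those junctions belongs to a later corridor and cannot be used.

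In both cases the trajectory reaches $g$ through the tail of a corridor with slope less than $p$. This takes at least
$$hR\Delta_{p-1}\ge8s\,hR\Delta_p$$
steps. By Lem. 4, the request has $\sigma^*\le7hR\Delta_p$, which contradicts stretch $s$. ∎

**Theorem 2.** Let $s>1$, let $h\ge1$ be an integer, and let $R$ be as in (3). The system of Def. 6 has at most $R(32s)^{4h}$ states, and every policy with stretch $s$ on it has at least $Rh^2/4$ memory states.

*Proof.* By Lem. 7, and since $\sigma^*$ is at most the route length in Lem. 4, we can apply Lem. 6 to every corridor, with its times shifted. Corridor $j$ gives at least $hR\ell/2$ junction–stamp pairs with stamps in $(2\ell j,2\ell(j+1))$. Pairs from different corridors are therefore distinct.

There are $h^2\ell$ corridors. All junctions lie in $\{0,\dots,\ell-1\}\times\{1,\dots,2h\ell\}$, so there are at most $2h\ell^2$ of them. Lem. 3 gives
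$$m\ \ge\ \frac{h^2\ell\cdot hR\ell/2}{2h\ell^2}=\frac{Rh^2}4.$$

It remains to count states. Since $\Delta_p\ge\ell\ge\max\{3,h\}$, one corridor together with $g$ has at most
$$\tfrac32R\ell(\Delta_p+2)+hR\Delta_p+2R\ell+\ell+1\le5R\ell\Delta_1$$
states. Using $N\le28s$, $\lceil8s\rceil\le9s$ and $5h^2\le5^h$, the total is at most
$$5h^2R\ell^3\lceil8s\rceil^{h-1}\le R\,(5\cdot28^3\cdot9\,s^4)^h\le R(32s)^{4h}.\qquad∎$$

**Corollary 1.** Thm. 2 also holds when $\iota,\alpha,\mu$ may use fresh randomness, the score must be optimal almost surely, and only the expected witness time must be at most $s\sigma^*(x_0)$.

*Proof.* Consider the transitions of positive probability on $\mathcal X\times Z$. At each pair $(x,z)$ with $x\ne g$, keep one that begins a shortest path to $g$. For each $x_0$, keep an initial memory state of positive probability whose path is shortest. This defines a deterministic policy on the same set $Z$.

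Its path from $x_0$ to $g$ has positive probability under the original policy, so its score is optimal. Its length is at most the original expected witness time. Thm. 2 now applies. ∎

## V. The Optimal Tradeoff

The two constructions match over the whole range of stretches.

**Theorem 3.** For $n\ge2$, we have $M(n,1)=\Theta(n)$ and, with absolute implied constants,
$$M(n,1+\varepsilon)=\Theta\Big(\frac{\log^2(2+\varepsilon n)}{\varepsilon}\Big)\quad(1/n\le\varepsilon\le1),\qquad M(n,s)=\Theta\Big(\frac{\log^2n}{\log^2s}\Big)\quad(2\le s\le n).$$

*Proof.* An $n$-state system has $K\le2n$. It also has $\sigma^*\le n$, because a shortest witnessing prefix repeats no state. The upper bounds follow from Thm. 1. For the lower bounds there are three cases.

*Case $2\le s\le n$.* Here $R=1$ and $32s\le s^6$. Let $h=\lfloor(\log_sn)/24\rfloor$. If $h\ge1$, the system of Thm. 2 has at most $n$ states. Hence $M(n,s)\ge\max\{1,h^2/4\}=\Omega((\log_sn)^2)$.

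*Case $s=1+\varepsilon$ with $2^{24}/n\le\varepsilon\le1$.* Here $1/(56\varepsilon)\le R\le1/\varepsilon$ and $32s\le2^6$. Let $h=\lfloor\log(\varepsilon n)/24\rfloor\ge1$. The system has at most $n$ states, so
$$M(n,s)\ge Rh^2/4=\Omega(\varepsilon^{-1}\log^2(2+\varepsilon n)).$$

*Remaining case.* If $s=1$, or $s=1+\varepsilon$ with $1\le\varepsilon n<2^{24}$, the claimed bound is $\Omega(n)$. For $n\ge2^{24}$, it follows from the previous case at stretch $1+2^{24}/n$, since $M$ is nonincreasing in $s$. Smaller $n$ are absorbed in the constant. ∎

**Corollary 2.** There is an absolute constant $c>0$ such that, for $1\le m\le c\log^2n$, the best stretch that $m$ memory states guarantee on all $n$-state systems is $n^{\Theta(1/\sqrt m)}$.

*Proof.* Let $c_1\le C_1$ be the constants of Thm. 3 for $2\le s\le n$, and take $c=c_1/2$. Then $M(n,2)>m$. So any achievable $s\le n$ exceeds 2 and satisfies $\log s\ge\sqrt{c_1/m}\,\log n$.

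Conversely, let $s=n^{\sqrt{C_1/m}}\ge2$. If $s\le n$, it is achievable by Thm. 3. Otherwise the Markovian policy achieves it. ∎

## VI. When the Timer Cannot Be Compressed

The size of a timer depends only on $T$, whereas the smaller policies of Thm. 1 also depend on the number $K$ of predicate values. We now show that without a bound on $K$, the timer is within a factor of about two of the smallest memory that gives any time guarantee.

**Theorem 4.** For all integers $m,D\ge1$, there is a finite system with $\sigma^*\le2m+1$ everywhere, on which every optimal policy with fewer than $m$ memory states has witness time greater than $D$ from some state.

*Proof.* We use the encoding of Sec. IV-A and build the graph in steps, starting from the node $g$. Nodes have release time 0. To *connect* node $x$ to node $y$, choose a positive time $t$ larger than all previous ones. Add a gate with release time $t$ and edges $x\to\text{gate}\to y$, and add a request of time $t$ with an edge to $x$.

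The procedure $\mathrm{Build}(c,y)$ creates nodes and designates some of them as its *ports*.

- $\mathrm{Build}(1,y)$ creates one node, connects it to $y$, and makes it a port.
- $\mathrm{Build}(c+1,y)$ creates a node $x_0$ and runs $\mathrm{Visit}(x_0,0)$.
- Within that call, $\mathrm{Visit}(x,k)$ makes $x$ a port and connects it to $y$. If $k<D$, it then runs $\mathrm{Build}(c,x)$. After this subcall ends, it runs $\mathrm{Visit}(x',k+1)$ for every port $x'$ of the subcall, from the most recently created to the oldest.

Our system is the result of $\mathrm{Build}(m,g)$. Every connection leads from a newer node to an older one. A connection made during $\mathrm{Build}(c,y)$ starts at a node created in that call, and ends at another such node or at $y$.

*Optimal witness times.* By induction on $c$, a node created in $\mathrm{Build}(c,y)$ can reach $y$ through at most $c$ connections as soon as its first connection is made. Hence every node other than $g$ can reach $g$ within $2m$ steps at that time. No route is released earlier, so nodes have $\sigma^*\le2m$. Gates and requests need at most one further step.

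*Stamps.* Fix an optimal policy whose witness times are all at most $D$. We claim that every call $\mathrm{Build}(c,y)$ has a port with $c$ distinct stamps in the span of release times used by that call. For $c=1$, the request must use the only released connection of the port, and Lem. 3 applies.

Consider a call $\mathrm{Build}(c+1,y)$, with first node $x_0$. For $0\le k<D$, use the induction hypothesis to choose a port $x_{k+1}$ of the subcall $\mathrm{Build}(c,x_k)$ that has $c$ stamps from that subcall. Follow the request created when $x_D$ is connected to $y$.

At its release time, $\mathrm{Visit}(x_{k+1},k+1)$ is still running for every $k<D$. So the ports of $\mathrm{Build}(c,x_k)$ older than $x_{k+1}$ are not yet connected to $y$. At $x_{k+1}$, the trajectory therefore has two options. It can take the connection from $x_{k+1}$ to $y$, or it can follow connections of the subcall until it reaches $x_k$.

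If it always took the second option, it would need at least $2D>D$ steps. So it takes the connection from some $x_{k+1}$ to $y$. That connection was made after the subcall ended. By Lem. 3, $x_{k+1}$ has a further stamp, larger than its $c$ earlier ones and within the span of the current call. This proves the claim.

For $c=m$, some node has $m$ stamps. By Lem. 3, the policy has at least $m$ memory states. ∎

## VII. Conclusion

The timer policy and the Markovian policy of [1] are the endpoints of a tradeoff whose memory cost Thm. 3 determines up to constant factors. For any fixed stretch above 1, the worst-case number of memory states falls from $\Theta(n)$ to $\Theta(\log^2n)$ with no loss of robustness, and it can fall no further. Because the lower bound uses a single Until with propositional operands, it limits any method for a class of specifications that includes reach-avoid tasks.

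Our hard systems are irreversible, and we have not optimized the constants. It remains open whether reversible dynamics, such as a grid world with two-way moves, allow less memory.
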